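# Efficient Reinforcement Learning in Factored MDPs with Low-Rank Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a factored Markov decision process can be learned in a number of actions polynomial in the *ranks* of its conditional probability tables, provided that features spanning each table are given. With $n$ variables, tables of rank $d$, and mixing time $T$, a single trajectory of $\tilde O(n^2d^4T^2/\epsilon^2)$ actions achieves return within $\epsilon$ of optimal. The bound does not depend on the number of parents of a variable, the number of values it takes, or the number of available actions. The main theorem of Kearns and Koller, which is polynomial in the *sizes* of the tables, is a special case. Our main tool is an inequality showing that adaptively collected samples from a low-dimensional family behave like independent samples once they are shuffled. We also prove that $\Omega(T^{3/2}/\epsilon^2)$ actions can be necessary at logarithmic rank.

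## 1 Introduction

Kearns and Koller (1999) showed that the cost of reinforcement learning in a Markov decision process (MDP) can be governed by the size of its description instead of its number of states. They considered *DBN-MDPs*, whose transitions are given by a dynamic Bayesian network with a known graph. With the help of an approximate planner, their algorithm DBN-E³ attains near-optimal return in time polynomial in a mixing or horizon time $T$ and in the number $\ell$ of entries in the conditional probability tables (CPTs).

However, $\ell$ is often exponential too. A CPT has a row for every setting of the parents and a column for every value of the child. It is exponentially tall when a variable has many parents, and exponentially wide when a variable holds a long word.

Later work has greatly sharpened the polynomial. The regret bounds of [Osband and Van Roy, 2014; Xu and Tewari, 2020; Talebi *et al.*, 2021] grow with the square roots of the table sizes. In episodic problems, the leading term can be made to count rows instead of entries [Tian *et al.*, 2020; Chen *et al.*, 2021]. Rows are also what is counted when a simulator is available [Lu, 2026]. For unrestricted tables, a dependence on the number of rows is unavoidable [Rosenberg and Mansour, 2021].

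In this paper we replace the size of a table by its rank. We assume that each row is a known linear combination of a few unknown measures. For a single variable this is the *linear MDP* [Jin *et al.*, 2020], which can be learned without dependence on the number of states, including under average reward [Hong *et al.*, 2024]. For $n$ variables of rank $d$, those results are polynomial in the rank of the joint transition matrix, which can be $d^n$. Ren *et al.* (2024) use local low-rank structure in networks, but their features are products over multi-step neighborhoods. General model-based methods [Sun *et al.*, 2019; Wang *et al.*, 2024] pay for the number of free parameters, and hence for the width of the tables. To our knowledge, no polynomial bound was known for low-rank tables that are both tall and wide.

We prove such a bound for both the undiscounted and the discounted case of the Kearns–Koller theorem. Its dependence on $\epsilon$ is optimal up to logarithms in the undiscounted case. The algorithm does not need to know the optimal return, and its number of actions does not depend on the quality of the planner. We also show that the new setting requires a superlinear dependence on the mixing time.

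We do not claim optimal exponents for the ranks or for $T$. For narrow tables with no low-rank structure, the specialized bounds above are sharper than ours.

## 2 Preliminaries

A state $x\in S$ assigns values to variables $X_1,\dots,X_n$, each with a finite domain. The action set $A$ is finite, and we write $z=(x,a)$ for a state–action pair. The reward $R(x)$ is known and scaled to lie in $[0,1]$. The next state has the product distribution $P_z=P_{1,z}\otimes\cdots\otimes P_{n,z}$. For a signed measure $Q$, we write $Qf=\sum_yQ(y)f(y)$ and $\|Q\|_1=\sum_y|Q(y)|$.

**Definition 2.1:** A *linear structure* consists of a set of *groups* $c$, each belonging to one variable and having a dimension $d_c\ge1$. Known maps assign to each $i$ and $z$ a group $c=c_i(z)$ of $X_i$ and a feature vector $\phi_i(z)\in\mathbb R^{d_c}$. We require unknown signed measures $\psi_{c,1},\dots,\psi_{c,d_c}$ such that
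$$P_{i,z}=\psi_c[\phi_i(z)],\qquad\text{where }\ \psi_c[u]=\sum_e u_e\psi_{c,e}.$$
The *size* of the structure is $D=\sum_c d_c^2$. ∎

Three examples show the range of the definition.

- A known graph gives a linear structure in which every CPT row is a group of dimension one. Then $D$ is the number of rows, so $D\le\ell$.
- A bit that is a known function of $z$ needs one group of dimension two, however complicated the function is.
- Let the variables be $q$-bit words, and let $\chi$ be any known Boolean function of two words. In the spirit of mixed memory models [Saul and Jordan, 1999], let $P_{i,z}=\sum_{j\ne i}w_{aij}Q_{aij}(\cdot\mid\chi(x_i,x_j))$, with all $w$ and $Q$ unknown. A table has $2^q$ columns and can have $2^{n-1}$ distinct rows, yet $D\le|A|n^3$.

Within each group, we change coordinates to a basis of feature vectors of maximum volume, known as a barycentric spanner [Awerbuch and Kleinberg, 2004]. By Cramer's rule we may then assume that **each $\psi_{c,e}$ is a probability distribution and each feature vector lies in $[-1,1]^{d_c}$**. In particular, the coordinates of a feature vector sum to one.

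Let $U^*$ be the optimal asymptotic average return. We call $T$ a *mixing time* if an optimal stationary policy has either of the following properties from every starting state:

- After $T$ steps it is within total variation distance $1/4$ of its stationary distribution.
- Its expected average reward over $T$ steps is at least $U^*-\epsilon/2$, as in [Kearns and Singh, 1998].

In the discounted case, $V^*$ is the optimal value function and $T=1/(1-\gamma)$. We treat both cases through one notion, setting $\gamma=1$ when there is no discounting. A *certificate with bound $B$* is a number $\rho^*\in[0,1]$ and a function $h^*:S\to[-B,0]$ with
$$h^*(x)\le R(x)-\rho^*+\gamma\max_aP_{x,a}h^*\qquad\text{for all }x.$$

**Lemma 2.2:** *In the undiscounted case there is a certificate with $B=2T$ and $\rho^*\ge U^*-\epsilon/2$. In the discounted case, $\rho^*=1$ and $h^*=V^*-T$ form a certificate with $B=T$.*

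**Proof:** The discounted claim is the Bellman equation. When $\gamma=1$ we may shift $h^*$ by a constant, so only its range matters.

Under the first mixing property, let $\pi$ be the policy. Its distributions at time $t$ from any two starts are within distance $2^{-\lfloor t/T\rfloor}$. So $h=\sum_{t\ge0}(P_\pi^tR-U^*)$ has range at most $2T$, and it satisfies $h=R-U^*+P_\pi h$.

Under the second property, put $\rho^*=\max(0,U^*-\epsilon/2)$ and let $V_t$ be the optimal $t$-step total reward. The function $h=\max_{0\le t<T}(V_t-t\rho^*)$ lies in $[0,T]$. Since $V_0=0\le V_T-T\rho^*$, we have
$$h\le\max_{1\le t\le T}(V_t-t\rho^*)\le R-\rho^*+\max_aP_{\cdot,a}h.\qquad∎$$

Our computational assumption is that of Kearns and Koller.

**Definition 2.3:** For $\mu<1$, a *$\mu$-approximate planner* takes a DBN-MDP with explicit CPTs and a horizon. It returns a compactly represented deterministic policy whose expected return over that horizon, from each state, is at least $1-\mu$ times the optimum. A call costs one step. ∎

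The maps $R$, $c_i$ and $\phi_i$ are given as circuits with rational outputs, whose total size we call the *input length*.

## 3 Overview of the Original DBN-E³

DBN-E³ counts the visits to each CPT row, and calls a row known once its empirical distribution is accurate. Its analysis has three parts. A counting argument bounds the number of visits to unknown rows. A Simulation Lemma shows that accurate rows give accurate returns. An "Explore or Exploit" Lemma shows that some policy either earns high return or quickly reaches an unknown row.

The first two parts fail for large tables of low rank. A row may never be visited twice, so it must be estimated as a signed combination of other rows. And with far fewer samples than columns, no row can be estimated in total variation. We can estimate only expectations of functions that are nearly independent of the sample.

For linear MDPs, this last difficulty is handled by a union bound over value functions, which have few parameters. Here the corresponding number of parameters is $d^n$. Giving each round of value iteration its own data does not settle the matter either. The rows at which one part of the data was collected depend on the values seen in the other parts, and may reveal them.

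Our remedy is to discard that information. We put values into bags, keep only the average feature vector of each bag, and shuffle its contents.

## 4 The LR-DBN Algorithm

Our algorithm, LR-DBN (for *low-rank* DBN), takes a bound $B\ge1$, a confidence parameter $\delta$, an integer $H\ge2B$, and a number of actions $N$. Put
$$\eta=\frac{2B}{H},\qquad \xi=(10DNH)^{-4},\qquad \iota=\Big\lceil\log_2\frac{8N}{\xi\delta}\Big\rceil,\qquad p=5D\iota^3 .$$
We assume throughout that
$$N\ge D^2H^2\iota^5. \tag{1}$$
All constants hidden by $O(\cdot)$ are absolute. Note that $n\le D$.

For each group $c$ and each *level* $j=0,\dots,\lceil\log_2N\rceil$, the algorithm keeps a *store*. There are at most $\iota$ levels. Write $d=d_c$. A store has a waiting list and a list of *bags*, both initially empty. Each bag $b$ holds $2^jH$ values and has a *label* $u_b\in[-1,1]^d$. With
$$\Lambda=\xi I+\sum_bu_bu_b^\top,$$
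we say that the store *covers* $\phi$ if $\phi^\top\Lambda^{-1}\phi\le64d$. A store without bags covers no feature vector, because $\|\phi\|_2^2\ge1/d$.

Let $j_i(z)$ be the lowest level at which the store of $c_i(z)$ does not cover $\phi_i(z)$. After a transition from $z$ to $x'$, the algorithm adds $(\phi_i(z),x_i')$ to the waiting list of that store, for each $i$. When a waiting list reaches length $11\cdot2^jH$, it makes a bag as follows.

1. Compute a rational matrix $W$ with $\frac14\Lambda^{-1}\preceq W^\top W\preceq\Lambda^{-1}$. For instance, round the diagonal of an $LDL^\top$ factorization of $\Lambda^{-1}$ down to powers of four.
2. Find the first $g\in\{\pm1\}^d$ for which at least $2^jH$ entries pass the test $g^\top W\phi\ge\frac12\|W\phi\|_2$. Select the first $2^jH$ entries that pass.
3. Put the selected values in a bag, in uniformly random order. Label it with their mean feature vector, each coordinate rounded *up* to a multiple of $\xi$. Empty the waiting list.

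The top level never receives a bag, so $j_i(z)$ is always defined. An *epoch* is a maximal period during which no bag is added. Using the current stores, define
$$\sigma^2(z)=128\sum_{i=1}^n d_{c_i(z)}2^{-j_i(z)},\qquad \beta(z)=\eta\big(9+8pH\sigma^2(z)\big).$$
We call $z$ *known* if $8p\sigma^2(z)\le1$. A known pair has $j_i(z)\ge1$ for all $i$, and an unknown pair has $\beta(z)\ge\eta H$.

The next lemma replaces the original counting argument. Its use of levels and determinants is familiar from linear bandits [Auer, 2002; Abbasi-Yadkori *et al.*, 2011].

**Lemma 4.1:** *Step 2 always succeeds. A store of dimension $d$ never has more than $d\iota$ bags. Hence the dimensions of all bags sum to at most $D\iota^2$, and there are at most $1+D\iota^2$ epochs. On every trajectory, $\sum_{t\le N}\beta(z_t)=O(\eta N)$.*

**Proof:** For a uniformly random $g$ and any $u$, we have $\mathbb E(g^\top u)^2=\|u\|_2^2$ and $\mathbb E(g^\top u)^4\le3\|u\|_2^4$. By the Paley–Zygmund inequality and symmetry, each entry passes with probability at least $3/32>1/11$. So a suitable $g$ exists.

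Every waiting entry is uncovered, so $\|W\phi\|_2\ge4\sqrt d$. The mean $\bar\phi$ of the selected entries therefore satisfies $g^\top W\bar\phi\ge2\sqrt d$, which gives $\|\bar\phi\|_{\Lambda^{-1}}\ge\|W\bar\phi\|_2\ge2$. Rounding changes the $\Lambda^{-1}$-norm by at most $\sqrt{d\xi}\le1$. Thus each new bag at least doubles $\det\Lambda$. Since $\xi^d\le\det\Lambda\le(\xi+N)^d$, there are at most $d\iota$ bags.

A store at level $j$ consequently receives at most $11\cdot2^jH(d\iota+1)$ entries. Each contributes $128d\,2^{-j}$ to $\sum_t\sigma^2(z_t)$, so this sum is $O(DH\iota^2)$. Hence $\sum_t\beta(z_t)=9\eta N+O(\eta D^2H^2\iota^5)$, and (1) finishes the proof. ∎

### 4.1 The Shuffling Lemma

Consider the following abstract process, which has finitely many rounds. Bag $b$ has $L_b$ slots, and comes with a fixed linear space $\mathcal V_b$ of signed measures, of dimension at most $d_b$. In each round the process chooses a finitely supported distribution $P$. It may also name one bag $b$ that is not full, provided $P\in\mathcal V_b$. A value is then drawn from $P$. If a bag was named, the value goes into a uniformly random empty slot of that bag. All choices may depend on the whole history, including the slots.

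**Lemma 4.2:** *Fix nonnegative measures $Q_b$. Let $\mathcal E$ be the event that every bag $b$ is filled, and that the average of the $L_b$ distributions used for it is pointwise at most $Q_b$. For every array $\mathbf y=(y_{bj})$,*
$$\Pr[\mathcal E,\text{ and the slots contain }\mathbf y]\le\prod_b\Big((L_b+1)^{d_b}\prod_{j=1}^{L_b}Q_b(y_{bj})\Big).$$

The lemma resembles the de Finetti reductions of [Christandl *et al.*, 2009]. For non-adaptive choices, related comparisons appear in work on permanents of matrices of low nonnegative rank [Anari *et al.*, 2021] and on permutation mixtures [Han and Niles-Weed, 2024]. We need adaptive choices and ordinary rank. The device of shrinking a convex body toward one of its points comes from the analysis of universal portfolios [Blum and Kalai, 1999].

**Proof:** We may assume that all $Q_b(y_{bj})>0$, since otherwise the left side is zero. For a round that names $b$ and uses $P$, define
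$$\lambda=\frac1{L_b}\sum_j\frac{P(y_{bj})}{Q_b(y_{bj})},\qquad \nu_j=\frac{P(y_{bj})}{\lambda L_bQ_b(y_{bj})}.$$
A round with $\lambda=0$ cannot lead to $\mathbf y$. Otherwise, $\nu$ is a probability vector on the slots of $b$. On $\mathcal E$, the numbers $\lambda$ for bag $b$ have average at most one, so their product is at most one.

The probability of a history that fills all bags is $\prod_b1/L_b!$ times the product of the probabilities of its values. Substitute $P(y_{bj})=\lambda L_bQ_b(y_{bj})\nu_j$, and sum over the histories in $\mathcal E$ that produce $\mathbf y$. The left side of the lemma is then at most
$$\pi\cdot\prod_b\Big(\frac{L_b^{L_b}}{L_b!}\prod_jQ_b(y_{bj})\Big), \tag{2}$$
where $\pi$ is the success probability of a modified process. In a round naming $b$, the modified process draws a slot $j$ from $\nu$ and uses the value $y_{bj}$. It dies if that slot is occupied or if $\lambda=0$. Other rounds are unchanged. It succeeds if it fills every bag.

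It remains to bound $\pi$. Let $K_b$ be the set of probability vectors in the image of $\mathcal V_b$ under $P\mapsto(P(y_{bj})/Q_b(y_{bj}))_j$. It contains every $\nu$ used for $b$. If it is empty, then $\pi=0$. Otherwise it is a polytope of some dimension $r<d_b$. For a set $I$ of slots and $\omega$ uniform on $K_b$, put
$$G(I)=\mathbb E\prod_{j\in I}\omega_j,\qquad F_b(I)=\frac{(|I|+r)!}{r!}\,G(I).$$
For $\nu\in K_b$ and $0\le s<1$, the map $\omega\mapsto(1-s)\omega+s\nu$ sends $K_b$ into itself and multiplies volume by $(1-s)^r$. Therefore
$$(1-s)^r\,\mathbb E\prod_{j\in I}\big((1-s)\omega_j+s\nu_j\big)\le G(I),$$
with equality at $s=0$. Differentiating there gives $\sum_{j\in I}\nu_jG(I\setminus\{j\})\le(|I|+r)G(I)$. Equivalently,
$$\sum_{j\in I}\nu_jF_b(I\setminus\{j\})\le F_b(I).$$

Let $I_b$ be the current set of empty slots of $b$. The last inequality shows that $\prod_bF_b(I_b)$, set to zero on death, is a nonnegative supermartingale in the modified process. It equals one on success, so $\pi$ is at most its initial value. For the set of all slots, the AM–GM inequality gives $G\le L_b^{-L_b}$. Substituting in (2) leaves a factor $\binom{L_b+r}{r}\le(L_b+1)^{d_b}$ for each bag. ∎

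### 4.2 The Low-Rank Simulation Lemma

Divide the slots of every bag into $H$ equal *blocks*, numbered $1,\dots,H$. Let $z$ be known. For variable $i$, take the store of $c_i(z)$ at level $j_i(z)-1$, which covers $\phi=\phi_i(z)$. For each bag $b$ in it, let $\alpha_b$ be $u_b^\top\Lambda^{-1}\phi$, rounded toward zero to a multiple of $\xi$. Define the signed measures
$$\hat P^k_{i,z}=\sum_b\alpha_b\cdot(\text{empirical distribution of block $k$ of }b),\qquad \hat P^k_z=\bigotimes_i\hat P^k_{i,z}.$$

An *iteration* is a fixed rule that produces functions $h_0=0,h_1,\dots,h_H$ on $S$ from the current bags. We require that $|h_k-h_{k-1}|\le\eta$, and that $h_k$ depend only on the labels and on blocks numbered below $k$. We estimate $P_zh_k$ by
$$\hat P_z[h_k]=\sum_{r=1}^k\hat P_z^r(h_r-h_{r-1}).$$
Estimating truncated increments from separate samples follows [Jin *et al.*, 2024]. The union bound over the possible states of the stores, used below, is modeled on the "profiles" of [Zhang *et al.*, 2024].

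**Lemma 4.3:** *Fix at most $H+2$ iterations. With probability at least $1-\delta/2$, in every epoch, for each iteration, every $k\le H$ and every known $z$,*
$$\big|\hat P_z[h_k]-P_zh_k\big|\le\beta(z).$$

**Proof:** A *script* lists, for each store, the sign vector $g$ and the label of each of its bags. By Lemma 4.1 there are at most $2^{d^2\iota^2}$ possibilities for a store of dimension $d$. Hence at most $2^{D\iota^3}$ scripts can occur. Fix one of them. It determines $\sigma$, $\beta$, the known pairs, and all coefficients $\alpha_b$.

*Step 1: reduction to independent samples.* For a bag $b$ of group $c$, let $Q_b=\psi_c[u_b]$. Labels are rounded up and the $\psi_{c,e}$ are distributions. So whenever the script occurs, $Q_b$ dominates the average of the distributions that supplied $b$. In particular $Q_b\ge0$, and its mass lies in $[1,1+d_c\xi]$. Let $\bar Q_b$ be its normalization.

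View the run as a process of Section 4.1, drawing the variables of each transition one at a time. Suppose that an entry is about to join the waiting list of a store with $k-1$ bags. Name the script's $k$th bag of that store if it exists, is not full, and the entry passes the test with *the script's* sign vector. This decision precedes the draw. The random slots supply the shuffle when the bag is made, and the algorithm does not see them before then. Stop the process if the algorithm chooses a sign vector or label that contradicts the script.

If the script occurs, the named bags are exactly the real bags, and $\mathcal E$ holds. A bag of dimension $d$ has $L_b\le N$, so $(L_b+1)^d(1+d\xi)^{L_b}\le2^{d\iota}$. Lemma 4.2 now gives, for every set $\mathcal B$ of contents,
$$\Pr[\text{the script occurs with contents in }\mathcal B]\le2^{D\iota^3}\,{\Pr}_0[\mathcal B]. \tag{3}$$
Here $\Pr_0$ fills the slots of each bag $b$ independently from $\bar Q_b$. Steps 2 and 3 take place under $\Pr_0$, for a fixed known $z$, which we drop from the notation.

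*Step 2: bias.* The mean of $\hat P_i^k$ is $\bar P_i=\sum_b\alpha_b\bar Q_b$. The unrounded coefficients $\tilde\alpha_b$ satisfy
$$\sum_b\tilde\alpha_b^2\le64d,\qquad \phi-\sum_b\tilde\alpha_bu_b=\xi\Lambda^{-1}\phi,\qquad\|\xi\Lambda^{-1}\phi\|_1\le8d\sqrt\xi .$$
There are at most $N$ bags in the store. Accounting for the rounding of the coefficients and the normalization of $Q_b$, we obtain
$$\|\bar P_i-P_i\|_1\le8d\sqrt\xi+N\xi+8\sqrt{dN}\,d\xi\le\frac1{4nH}.$$
Thus $\bar P=\bigotimes_i\bar P_i$ satisfies $\|\bar P-P\|_1\le e^{1/(4H)}-1\le1/H$. Since $|h_k|\le\eta H$, we get $|(\bar P-P)h_k|\le\eta$. Also, every partial product of the $\bar P_i$ has norm at most $2$.

*Step 3: fluctuation.* We use the following inequality [Rio, 2009]: if $p\ge2$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2, \tag{4}$$
where $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

For a fixed block number, write $\hat P_i=\sum_sw_s\delta_{Y_s}$, where the $Y_s$ are independent with laws $\bar Q_s$. Put $\sigma_i^2=\sum_sw_s^2$. A block has $2^{j_i-1}$ slots, so $\sum_i\sigma_i^2\le\sigma^2$.

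Let $a_i$ be the supremum of $\|\hat P_{\le i}f\|_p$ over deterministic functions $f$ of the first $i$ variables with $|f|\le1$, and let $a_0=1$. We have
$$\hat P_{\le i}f=(\hat P_{<i}\otimes\bar P_i)f+\sum_sw_s\big(\hat P_{<i}\otimes(\delta_{Y_s}-\bar Q_s)\big)f.$$
The summands are martingale differences. Conditioning on $Y_s$, which is independent of $\hat P_{<i}$, bounds the norm of each by $2|w_s|a_{i-1}$. By (4),
$$a_i^2\le\Big(\big(1+\tfrac1{4n}\big)^2+4p\sigma_i^2\Big)a_{i-1}^2 .$$
Since $4p\sigma^2\le1/2$, it follows that $a_i^2\le e$, and so $a_i\le2$.

Now put $f_r=h_r-h_{r-1}$ and telescope over the variables:
$$\hat P[h_k]-\bar Ph_k=\sum_{r\le k}\sum_i\sum_sw_s\big(\hat P^r_{<i}\otimes(\delta_{Y^r_s}-\bar Q_s)\otimes\bar P_{>i}\big)f_r .$$
Because $f_r$ depends only on earlier blocks, the terms are martingale differences in the order of $(r,i,s)$. Conditioning on the earlier blocks and on $Y_s^r$ bounds the norm of a term by $|w_s|\cdot a_{i-1}\cdot2\cdot2\eta\le8\eta|w_s|$. By (4), the whole sum has norm at most $8\eta\sqrt{pH}\,\sigma$. By Markov's inequality, except with probability $2^{-p}$, its absolute value is at most
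$$16\eta\sqrt{pH}\,\sigma\le\eta(8+8pH\sigma^2).$$
Adding the bias from Step 2 gives $\beta(z)$.

*Step 4: union bound.* The event in Step 3 depends on $z$ only through the coefficient given to each bag, counting unused bags as zero. These coefficients identify the stores used, since no $\bar P_i$ is zero. Each coefficient has at most $2^{2\iota}$ possible values, so there are at most $2^{2D\iota^3}$ cases. Sum over these cases, the iterations and $k$, apply (3), and sum over scripts. The failure probability is at most
$$H(H+2)\,2^{4D\iota^3-p}\le\delta/2.\qquad∎$$

### 4.3 The Low-Rank "Explore or Exploit" Lemma

We now say how actions are chosen. For each target $\rho\in\{0,1/H,\dots,1\}$, define an *upper iteration* by $h_0=0$ and
$$q_k(z)=R(x)-\rho+\gamma\cdot\begin{cases}\hat P_z[h_k]+\beta(z)&z\text{ known},\\0&\text{otherwise},\end{cases}$$
$$h_{k+1}(x)=\begin{cases}h_k(x)-\eta&\text{if }\max_aq_k(x,a)\le h_k(x)-\eta,\\h_k(x)&\text{otherwise}.\end{cases}$$
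On the event of Lemma 4.3, every pair $z$ satisfies
$$0\le q_k(z)-\big(R(x)-\rho+\gamma P_zh_k\big)\le2\beta(z). \tag{5}$$
For unknown pairs this holds because $-\beta(z)\le-\eta H\le h_k\le0$.

In each epoch, LR-DBN uses the largest $\rho$ for which $h_H\ge-B$ everywhere. If there is none, it plays a fixed action. Otherwise it performs *sweeps*, in which a counter $k$ runs from $H-1$ down to $0$. In state $x$ with counter $k$:

- if $h_{k+1}(x)<h_k(x)$, it decrements the counter without acting;
- otherwise, it takes an action maximizing $q_k(x,\cdot)$ and then decrements the counter.

A new sweep starts whenever a sweep or an epoch ends. Every sweep contains an action, since $h_H(x)\ge-B>-\eta H$. Let $k_t$ be the counter at the $t$th action. Functions evaluated at time $t$ are those of the epoch containing $t$.

**Lemma 4.4:** *Suppose that $(\rho^*,h^*)$ is a certificate with bound $B$. On the event of Lemma 4.3, the following hold.*

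*(a) Every epoch has a target $\rho\ge\rho^*-\eta$. If $\rho^*=1$, then $\rho=1$ and $h_H\ge h^*$.*

*(b) Every action satisfies*
$$h_{k_t}(x_t)\le R(x_t)-\rho+\gamma P_{z_t}h_{k_t}+\eta+2\beta(z_t).$$

*(c) Outside a further event of probability $\delta/4$,*
$$\sum_{t\le N}\big(P_{z_t}h_{k_t}-h_{k_t}(x_t)\big)\le3\eta N.$$

Thus a lasting shortfall in reward can occur only at pairs with large $\beta$, and Lemma 4.1 limits the visits to those.

**Proof:** (a) For $\rho\le\rho^*$, we show $h_k\ge h^*$ by induction. If the value at $x$ is lowered, then (5) gives
$$h_{k+1}(x)\ge\max_aq_k(x,a)\ge R(x)-\rho^*+\gamma\max_aP_{x,a}h^*\ge h^*(x).$$
So every such target is admissible. The targets are spaced $1/H\le\eta$ apart.

(b) An action is taken only if $q_k(z_t)>h_k(x_t)-\eta$. Apply (5).

(c) Follow a quantity that equals $h_{k+1}$ of the current state before counter value $k$ is processed, and $h_k$ of the current state afterward. It starts a sweep at or above $-B$ and never exceeds zero. A skipped counter value adds $\eta$ to it, and an action adds $h_{k_t}(x_{t+1})-h_{k_t}(x_t)$.

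In a complete sweep with $r$ actions, the actions therefore add at most $B-\eta(H-r)\le\eta r$. In an interrupted sweep they add at most $B$, and there is at most one such sweep per epoch. By Lemma 4.1 and (1),
$$\sum_t\big(h_{k_t}(x_{t+1})-h_{k_t}(x_t)\big)\le\eta N+B(1+D\iota^2)\le2\eta N.$$
The terms $P_{z_t}h_{k_t}-h_{k_t}(x_{t+1})$, taken as zero in epochs without a target, are martingale differences of range at most $\eta H$. By the Azuma–Hoeffding inequality, their sum is at most $\eta H\sqrt{N\iota}\le\eta N$, except with probability $\delta/4$. ∎

### 4.4 Putting the Pieces Together

In the discounted case, the algorithm must also decide when to halt. For this we use one *lower iteration*, with $\underline h_0=0$. Put
$$\underline q_k(z)=R(x)+\gamma\cdot\begin{cases}\hat P_z[\underline h_k]-\beta(z)&z\text{ known},\\0&\text{otherwise}.\end{cases}$$
Raise $\underline h_k(x)$ by $\eta$ if $\max_a\underline q_k(x,a)\ge\underline h_k(x)+\eta$, and otherwise leave it unchanged. Let $\hat\pi(x)$ be a maximizing action at the last raise at $x$, or a fixed action if there was none. LR-DBN halts and outputs the stationary policy $\hat\pi$ as soon as its current state satisfies
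$$T+h_H(x)-\underline h_H(x)\le\epsilon. \tag{6}$$

The iterations range over exponentially many states, and this is where the planner is needed. The next lemma rests on the connection between factored planning and interactive proofs found by Allender *et al.* (2002).

**Lemma 4.5:** *Let $F$ be a Boolean function computable in polynomial space. One call to a $\mu$-approximate planner, on an instance of size and horizon polynomial in $s$ and $\log\frac1{1-\mu}$, gives a compact policy from which $F(y)$ can be read for every $y\in\{0,1\}^s$.*

**Proof:** Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness [Shamir, 1992]. Apply this to the claims "$F(y)=b$". Repeat the protocol until a false claim is accepted with probability less than $1-\mu$.

Represent a one-tape verifier as a DBN, with one variable per tape cell and one fair coin that is redrawn at each step. A cell records its symbol and, if the head is there, the control state. Its parents are itself, its two neighbors and the coin. The start state contains $y$, the first action is $b$, and later actions supply the prover's bits. The verifier never reads the coin and the action in the same step, so every policy is a legitimate prover. Pad the computation to a fixed length, and pay reward one for acceptance at the last step.

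The optimal expected total reward is one. A policy whose first action is wrong earns less than $1-\mu$. So the first action of the planner's policy is $F(y)$. ∎

**Theorem 4.6:** *(Main Theorem) Let $M$ be a DBN-MDP with a known linear structure of size $D$, and let $\epsilon,\delta\in(0,1)$. Run LR-DBN from any state, without resets.*

- *(Undiscounted case) Let $T$ be a given mixing time. There is a number*
$$N_0=O\Big(\frac{D^2T^2}{\epsilon^2}\log^5\frac{2DT}{\epsilon\delta}\Big)$$
*such that, for any given $N\ge N_0$, with probability at least $1-\delta$ the actual average reward over $N$ actions is at least $U^*-\epsilon$.*

- *(Discounted case) Let $T=1/(1-\gamma)$. With probability at least $1-\delta$, within*
$$N=O\Big(\frac{D^2T^4}{\epsilon^2}\log^5\frac{2DT}{\epsilon\delta}\Big)$$
*actions the algorithm halts in a state $x$ and outputs a stationary policy $\hat\pi$ with $V^{\hat\pi}(x)\ge V^*(x)-\epsilon$.*

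*Given a $\mu$-approximate planner, the computation time is polynomial in $N$, the input length and $\log\frac1{1-\mu}$.*

**Proof:** Take the certificate of Lemma 2.2. Apply Lemma 4.3 to the $H+1$ upper iterations and the lower iteration, and assume its event and that of Lemma 4.4(c).

*Undiscounted case.* Parts (a) and (b) of Lemma 4.4 give
$$\rho^*-R(x_t)\le2\eta+2\beta(z_t)+P_{z_t}h_{k_t}-h_{k_t}(x_t).$$
By Lemmas 4.1 and 4.4(c), the sum over $t\le N$ is $O(\eta N)$. Take $H=\lceil CT/\epsilon\rceil$, with $C$ large enough that this sum is at most $\epsilon N/2$. Condition (1) then holds for all $N\ge N_0$.

*Discounted case.* As in (5), every pair satisfies
$$0\le R(x)+\gamma P_z\underline h_k-\underline q_k(z)\le2\beta(z). \tag{7}$$
The functions $\underline h_k$ are nonnegative and increase with $k$. So the definition of $\hat\pi$ gives $\underline h_H\le R+\gamma P_{\hat\pi}\underline h_H$, and hence $\underline h_H\le V^{\hat\pi}$. Lemma 4.4(a) gives $T+h_H\ge V^*$. The output is therefore correct whenever (6) holds.

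To show that (6) is reached, let the algorithm run for $N$ actions regardless. In each epoch, let $v:S\to[0,T]$ be the unique solution of
$$v(x)=\max\Big\{0,\ \max_a\big[R(x)-2\beta(x,a)-\eta+\gamma P_{x,a}v\big]\Big\}.$$
Suppose that $\underline h_k\ge v-u$ for some $u\ge\eta T$. We claim that $\underline h_{k+1}\ge v-u+\eta$. This is immediate where $v(x)=0$ or the value is raised. Elsewhere, (7) gives
$$\underline h_k(x)>\max_a\underline q_k(x,a)-\eta\ge v(x)-\gamma u\ge v(x)-u+\eta .$$
Starting from $u=T$ and using $\eta H=2T$, we conclude that $\underline h_H\ge v-\eta T$.

Put $\Delta_t=T+h_{k_t}-v$. Combining Lemma 4.4(b) with the definition of $v$, and using $T-1=\gamma T$, we obtain
$$(1-\gamma)\Delta_t(x_t)\le2\eta+4\beta(z_t)+\gamma\big(P_{z_t}\Delta_t-\Delta_t(x_t)\big).$$
Sum over $t$. The terms involving $h$ are bounded by Lemma 4.4(c). The terms involving $v$ telescope within each epoch, up to a martingale. Except with probability $\delta/4$, they total at most $T(1+D\iota^2)+T\sqrt{N\iota}\le2\eta N$. Hence $\Delta_t(x_t)=O(\eta T)$ for some $t\le N$.

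At that time the left side of (6) is at most $\Delta_t(x_t)+\eta T=O(\eta T)$. This is at most $\epsilon$ for $H=\lceil CT^2/\epsilon\rceil$ with $C$ large. Condition (1) gives the stated $N$.

*Computation.* The changes of basis and the sign vectors can be found by exhaustive search in polynomial space. Given the bags, $h_k(x)$ and $\underline h_k(x)$ are computed by a recursion of depth at most $H$. Each call loops over actions, blocks and $n$-tuples of slots. The returned values are multiples of $\eta$, and the weights have a common denominator of polynomial length. Thus the target, the next action, test (6) and $\hat\pi$ are all computable in polynomial space. Apply Lemma 4.5 to their bits. This also gives a compact representation of $\hat\pi$. ∎

We add four remarks.

- Taking each CPT row as a group recovers the theorem of Kearns and Koller, with the number of rows in place of $\ell$ in the action bound. Neither $U^*$ nor $V^*$ is needed. The dependence on $1/\delta$ becomes polylogarithmic, and $\mu$ disappears from the number of actions.
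- With $n$ tables of rank $d$ we have $D=nd^2$, which gives the bound in the abstract. In the third example of Section 2, the number of actions is polynomial in $n$ and independent of the word length.
- Like the original theorem, ours assumes a planner for all DBN-MDPs. DBN-E³ calls it only on the given graph, whereas we use its full generality. This is a strong assumption [Allender *et al.*, 2002]. The bounds on actions do not need it, since LR-DBN runs in polynomial space without a planner.
- The undiscounted case extends to edges within a time slice, which the original theorem excludes. Let $c_i$ and $\phi_i$ depend also on $x'_1,\dots,x'_{i-1}$. Split each step into $n$ substeps, each paying $R(x)$ and drawing one value into a scratch variable. Keep everything else in $O(\kappa)$ deterministic bits, where $\kappa=n+\log_2(|S||A|)$. This gives a linear structure of size $D+O(\kappa)$. A certificate with bound $n(B+2)$ is obtained by shifting the function that equals $nh^*(x)$ before the first draw, and $(n-i)(R(x)-\rho^*)+n\,\mathbb E[h^*(x')\mid z,x'_{\le i}]$ after $i$ draws. So $\tilde O(n(D+\kappa)^2T^2/\epsilon^2)$ real actions suffice.

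## 5 A Mixing Time Lower Bound for Low-Rank Tables

For ordinary tables, the leading term of the episodic bounds corresponds to a number of actions linear in the horizon [Chen *et al.*, 2021]. One might hope for $\mathrm{poly}(D)\cdot T/\epsilon^2$ here. We now rule this out. The obstacle is an outcome that is rare in the one row where it matters, and masked by sampling noise in all the others.

**Theorem 5.1:** *Let $T=4^q$ for an integer $q\ge1$, and let $0<\epsilon\le1/8$. There is a family of two-action DBN-MDPs with a common linear structure of size $O(\log^2T)$, a common $U^*$, and mixing time at most $3T$, with the following property. For every algorithm and every $N\le T^{3/2}/(768\epsilon^2)$, there is a member of the family and a starting state on which the expected average reward over $N$ actions is at most $U^*-\epsilon$.*

**Proof:** Put $K=2^q=\sqrt T$ and $\alpha=4\epsilon$. The family is indexed by signs $\theta_i$, one for each $i\in\{0,1\}^q$. The actions are $\pm1$. A variable $J$ is redrawn uniformly from $\{0,1\}^q$ at each step. A variable $Y$ takes values $(i,s)\in\{0,1\}^q\times\{\pm1\}$, with
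$$\Pr[Y'=(i,s)\mid J=j]=\Big(1-\frac KT\Big)\frac{|i\oplus j|}{Kq}+\frac{1+\alpha\theta_is}{2T},$$
where $|i\oplus j|$ is the Hamming distance. These probabilities sum to one and are affine in $j$, so this table has dimension $q+1$.

Call a transition a *hit* if $i=j$. Further bits remember the previous $J$ and the previous action. The reward is a bit $Z$. One step after a hit, $Z$ becomes one if $s$ equaled the action, and zero if it did not. Otherwise $Z$ is unchanged. All these bits are known functions of the preceding state and action, so $D=O(q^2)$.

Given any history, a hit has probability $1/T$. Given a hit under action $a$, the new reward has mean $(1+\alpha a\theta_J)/2$. So the policy $a=\theta_J$ is optimal, and $U^*=(1+\alpha)/2$. Couple two copies of this policy by sharing all draws once their values of $J$ agree, which happens after one step. They disagree after $t$ steps with probability at most $(1-1/T)^{t-2}$. Hence the mixing time is at most $3T$.

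Draw $\theta$ uniformly. Start with $J$ uniform, $Z=0$, and no pending hit. Given $\theta$, the observations $(J_t,Y_{t+1})$ are independent and identically distributed, whatever the actions.

Flipping $\theta_i$ changes only the probabilities of $(i,\pm1)$, each by $\alpha/T$. Those probabilities are at least $1/(4T)$ when $j=i$, and at least $|i\oplus j|/(2Kq)$ otherwise. Moreover,
$$\frac1K\sum_{j\ne i}\frac1{|i\oplus j|}\le\frac1K\sum_j\frac2{|i\oplus j|+1}\le\frac4{q+1}.$$
Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence per observation is at most
$$\frac{8\alpha^2}{KT}+\frac{16K\alpha^2}{T^2}=\frac{24\alpha^2}{T^{3/2}}.$$
By Pinsker's inequality, flipping one sign changes the law of $N$ observations by at most $\sqrt{12N\alpha^2/T^{3/2}}\le1/2$ in total variation. Since $J_t$ is independent of $\theta$ and of the earlier observations, $\mathbb E[a_t\theta_{J_t}]\le1/2$ for all $t\le N$.

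Finally, $Z_t$ is either its initial value zero or the result of the last hit that has taken effect. The probability that this hit occurred at time $u\le t-2$ and produced a one is
$$\frac1T\cdot\frac{1+\alpha\,\mathbb E[a_u\theta_{J_u}]}2\cdot\Big(1-\frac1T\Big)^{t-2-u}.$$
Summing over $u$ gives $\mathbb EZ_t\le1/2+\alpha/4=U^*-\epsilon$. Averaging over $t$, and then fixing a worst $\theta$ and starting state, proves the theorem. ∎

Theorem 4.6, run with accuracy and failure probability $\epsilon/3$, gives expected return above $U^*-\epsilon$. Its dependence on $\epsilon$ in the undiscounted case is therefore optimal up to logarithms. Among bounds of the form $\mathrm{poly}(D)\,T^c/\epsilon^2$, the best exponent $c$ lies between $3/2$ and $2$.

## 6 Conclusions

Factored dynamics and linear dynamics are two standard reasons for a large MDP to be learnable. We have shown that they can be combined at a cost polynomial in the sum of the local ranks, although the rank of the whole process can be their product. The learner never estimates a row of any table in total variation.

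Three questions remain. The first is whether the exponent $3/2$ of Section 5 can be attained. The second is whether the dependence $d^4$ can be reduced, since keeping only the mean feature vector of a bag discards information. The third is whether the same guarantee is possible with a planner that handles only the given network.
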